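# Violation-Fixing Perceptron with Fewer Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The violation-fixing perceptron of Huang, Fayong and Guo (2012) converges after $B^2$ updates, where $B=R/\delta$ is the ratio of diameter to margin. On $n$ examples, however, it may run $nB^2$ searches to find those updates. We show that $O(nB^{2/3}+B^2)$ searches suffice in expectation when the search returns an arbitrary margin violation whenever one exists, and that this is optimal up to a constant. Under the original hypothesis, in which the search reports only ordinary violations, we obtain the same bound up to logarithmic terms. Comparable rates were known for methods that evaluate the worst violation, and we remove the logarithmic factors from those rates as well. For beam search, which can overlook violations, we prove that $\Omega(nB^2)$ searches are necessary to learn one weight vector, while $O(n+\sqrt n\,B^2)$ suffice for a vote of three. We give nearly matching bounds for every fixed odd number of voters.

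## 1 Introduction

Most of the time spent training a structured perceptron (Collins, 2002) goes into search. Huang et al. (2012) showed that this search need not be exact. It only has to supply a *violation*, that is, a wrong hypothesis scoring at least as high as the correct one. Their main theorem (their Theorem 2) bounds the number of updates by $B^2=R^2/\delta^2$ for any routine that finds a violation whenever there is one. Their Theorem 6 gives the same bound for beam search.

The number of updates cannot be reduced in general. But a search costs time whether or not it leads to an update, and a whole pass over $n$ examples may produce just one. These theorems therefore guarantee convergence only after about $nB^2$ searches.

Faster rates are known with stronger inference. If the worst violation of each example can be evaluated, training amounts to minimizing a maximum of $n$ convex functions, which takes $nB^{2/3}+B^2$ evaluations up to logarithmic factors (Carmon et al., 2021; Asi et al., 2021). An arbitrary violation gives no upper bound on the worst one, so those methods do not apply to the violation-fixing setting. Is the weaker search inherently slower to learn from?

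Our contributions are as follows.

- We give a randomized perceptron that works with any violation finder. It approaches, at a geometric rate, the convex hull of the weights accepted on each example (Section 3).

- Under the hypothesis of the main theorem of Huang et al., it separates the data with an expected
$$O\big(n\,[(B\ell)^{2/3}+\ell+\log n]+B^2\big)$$
searches and $O(B^2)$ updates. Here $\ell$ is *doubly* logarithmic in the number of hypotheses per example. If the search can handicap the correct hypothesis by a fixed amount, the bound becomes $O(nB^{2/3}+B^2)$. The same method closes the logarithmic gap for minimizing a maximum of convex functions (Section 4).

- For beam search of any width, $O(rn+n^{1/r}B^2)$ searches produce $2r-1$ weight vectors whose majority vote is correct on every training example (Section 5).

- We prove lower bounds for all randomized learners that use the search as a black box. They show that $nB^{2/3}+B^2$ is optimal, and that for beam search the exponent $1/r$ is optimal (Section 6).

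## 2 Violation-Fixing Perceptron

We first recall the framework of Huang et al. (2012), adding the notions needed to count searches.

**Definition 1.** A **training scenario** $\langle D,\Phi,C\rangle$ consists of $n$ examples, a feature map into a Euclidean space, and a finite **confusion set** $C$. Each element of $C$ is a triple $(x,y,z)$ of an input, a correct label or prefix, and a wrong one. We write $\Delta\Phi=\Phi(x,y)-\Phi(x,z)$ for its difference vector, $C_i$ for the triples of example $i$, and $M=\max_i|C_i|$. The **diameter** and **margin** are
$$R=\max_{C}\|\Delta\Phi\|,\qquad \delta=\max_{\|\mathbf u\|=1}\min_{C}\mathbf u\cdot\Delta\Phi .$$

Throughout we assume $\delta>0$, put $B=R/\delta\ge1$, and let $\mathbf u$ be a unit vector attaining the margin.

**Definition 2.** A **finder** with threshold $\theta\ge0$ is a function of $(i,\mathbf w)$. It either returns a triple of $C_i$ with $\mathbf w\cdot\Delta\Phi\le\theta$, or **accepts**. It is **complete** if it accepts only when no such triple exists. One call to it is a **search**.

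The triples returned at $\theta=0$ are the violations. The hypothesis of the main theorem of Huang et al. is a complete finder with $\theta=0$.

With ties broken against the correct hypothesis, greedy search with early update is complete for the greedy confusion set, which consists of the prefixes that first err at their last action. Branch-and-bound, stopped at the first competitor that matches or beats the correct label, is complete for the set of all wrong labels. Beam search is a finder for the set of all wrong prefixes, but in general it is not complete. A positive threshold corresponds to subtracting $\theta$ from the score of the correct hypothesis.

**Theorem 1** (Huang et al., 2012). *Starting from $\mathbf w=\mathbf 0$, any sequence of updates $\mathbf w\leftarrow\mathbf w+\Delta\Phi$, each on a violation of the current weights, has length at most $B^2$.*

Cycling through the data therefore takes at most $n(B^2+1)$ searches. This order is attained. Give one example $T$ orthonormal difference vectors, and give the others only the first of these. Then $B^2=T$, and every pass after the first makes at most one update.

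## 3 Violations Are Enough for Acceleration

Our starting point is that a finder can bound how badly an example is violated, even though it never reports this. We run the perceptron on that example alone until the finder accepts, and measure the work done and the distance travelled. A large measurement is expensive, but it also certifies large progress. We use the measurements to decide which examples to visit.

The analysis needs only the following property of a search.

**Definition 3.** A **guide** for a target vector $\mathbf u^*$ takes $(i,\mathbf a)$ and either accepts or returns a vector $\mathbf v$ with
$$\|\mathbf v\|\le1,\qquad \mathbf v\cdot(\mathbf u^*-\mathbf a)\ge2 .$$
Its answer depends only on $(i,\mathbf a)$ and, possibly, on fresh random bits. We write $U=\|\mathbf u^*\|$, and $A_i$ for the set of points accepted on example $i$ during a run.

The learner knows neither $\mathbf u^*$ nor $U$. Section 4 builds guides from finders.

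### 3.1 Repairing One Example

The shift $\mathbf s$ in Algorithm 1 is used in Section 3.3 and can be read as zero until then.

**Algorithm 1** Repair$(i,\mathbf w,\mathbf s)$.

```
d ← 0;  t ← 0
while the guide returns a vector v on (i, w + s + d):
    d ← d + v;  t ← t + 1                       ▷ one update
return d and h = sqrt(t + ‖d‖²)
```

On return, $\mathbf w+\mathbf s+\mathbf d\in A_i$, $\|\mathbf d\|\le h$ and $t\le h^2$. Moreover $h=0$ if the first call accepts, and $h\ge1$ otherwise.

**Lemma 1.** *If $\|\mathbf s\|\le1$, then Repair halts and*
$$\|\mathbf w+\mathbf d/2-\mathbf u^*\|^2\le\|\mathbf w-\mathbf u^*\|^2-h^2/4 .$$

*Proof.* At each update, $\mathbf v\cdot(\mathbf u^*-\mathbf w-\mathbf d)\ge2+\mathbf v\cdot\mathbf s\ge1$. Adding $\mathbf v$ to $\mathbf d$ thus lowers $\|\mathbf w+\mathbf d-\mathbf u^*\|^2$ by at least $2-\|\mathbf v\|^2\ge1$. So the loop halts, with $\|\mathbf w+\mathbf d-\mathbf u^*\|^2\le\|\mathbf w-\mathbf u^*\|^2-t$. By the parallelogram law,
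$$\begin{aligned}\|\mathbf w+\mathbf d/2-\mathbf u^*\|^2&=\tfrac12\|\mathbf w-\mathbf u^*\|^2+\tfrac12\|\mathbf w+\mathbf d-\mathbf u^*\|^2-\tfrac14\|\mathbf d\|^2\\&\le\|\mathbf w-\mathbf u^*\|^2-\tfrac t2-\tfrac14\|\mathbf d\|^2 .\qquad\square\end{aligned}$$

Moving only halfway is what earns the term $\|\mathbf d\|^2$, whichever violations the search chose.

### 3.2 Balancing the Examples

Algorithm 2 alternates between training on sampled examples and auditing a random checkpoint on all examples. The weight vector $\mathbf w$ is global: it starts at zero and is never reset. Audits do not change it.

**Algorithm 2** Trial$(N,\mathbf s_1,\dots,\mathbf s_n)$, for an integer $N\ge4$ and $\|\mathbf s_i\|\le1$.

```
m ← max(n, N²);  H ← N/16;  λ ← (ln m)/(2H)
L_i ← 0 for all i                               ▷ the load of example i
repeat N times:                                 ▷ one round
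    p_i ← exp(λL_i) / Σ_j exp(λL_j);  q_i ← p_i/2 + 1/(2n)
    draw τ uniformly from {1, ..., m}
    for step = 1, ..., m:                       ▷ training
        if step = τ then c ← w                  ▷ checkpoint
        draw i from q;  (d, h) ← Repair(i, w, s_i);  w ← w + d/2
    for each i: (d_i, h_i) ← Repair(i, c, s_i)  ▷ audit
    X ← m · Σ_i q_i h_i²
    if X ≤ H²/2 then keep the round, and L_i ← L_i + h_i for all i
if fewer than N/2 rounds were kept then fail
return the averages of c and of d_1, ..., d_n over the kept rounds
```

We denote the returned averages by $\bar{\mathbf c}$ and $\bar{\mathbf d}_i$.

**Lemma 2.** *Over any adaptively chosen sequence of trials:*

1. *$\|\mathbf w\|\le2U$ at all times;*
2. *the expected number of updates, including those inside audits, is at most $12U^2$;*
3. *the sizes $N$ of the failed trials satisfy $\mathbb E\sum_{\rm failed}N^3\le2^{12}U^2$.*

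*Proof.* By Lemma 1, $\|\mathbf w-\mathbf u^*\|$ never increases from its initial value $U$, which gives part 1. Telescoping the same lemma shows that the values $h^2$ of all training repairs sum to at most $4U^2$.

Condition on the history before a round. This fixes $q$ and the shifts. Let $G(\mathbf a)$ be the expectation of $h^2$ in Repair$(i,\mathbf a,\mathbf s_i)$ with $i\sim q$, and let $\mathbf w_1,\dots,\mathbf w_m$ be the weights just before the training steps. Since $\tau$ is uniform and independent of these steps,
$$\mathbb E X=m\,\mathbb E\,G(\mathbf w_\tau)=\mathbb E\sum_{j=1}^mG(\mathbf w_j).$$
The right side is the expected sum of $h^2$ over the training repairs of the round. Summing over rounds gives
$$\mathbb E\sum_{\rm rounds}X\le4U^2. \tag{1}$$

Since $q_i\ge1/(2m)$, an audit makes at most $\sum_ih_i^2\le2X$ updates. Training makes at most $4U^2$ updates in total. With (1), this gives part 2.

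In a failed trial, more than $N/2$ rounds have $X>H^2/2$. The values $X$ of that trial therefore sum to more than $NH^2/4=N^3/2^{10}$, and part 3 follows from (1). □

**Lemma 3.** *In every trial, $L_i\le N/4$ for all $i$. Consequently, a successful trial returns vectors with*
$$\|\bar{\mathbf d}_i\|\le\tfrac12,\qquad\bar{\mathbf c}+\mathbf s_i+\bar{\mathbf d}_i\in\operatorname{conv}A_i .$$

*Proof.* Consider a kept round. From $q_i\ge1/(2m)$ we get $h_i\le H$. From $q_i\ge p_i/2$ we get $\sum_ip_ih_i^2\le H^2/m$, and hence $\sum_ip_ih_i\le H/\sqrt m$.

For $0\le h\le H$, comparing power series gives
$$e^{\lambda h}\le1+\lambda h+(h/H)^2e^{\lambda H},$$
and $e^{\lambda H}=\sqrt m$. The round therefore multiplies $\sum_ie^{\lambda L_i}$ by
$$\sum_ip_ie^{\lambda h_i}\le1+\frac{\lambda H+1}{\sqrt m}\le\exp\Big(\frac{\lambda H+1}{N}\Big).$$
The sum starts at $n$ and there are at most $N$ kept rounds, so
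$$\lambda L_i\le\ln n+\lambda H+1\le4\lambda H .$$
The last step uses $\ln n\le\ln m=2\lambda H$, and $\lambda H\ge1$, which holds because $m\ge16$. Thus $L_i\le4H=N/4$.

If $J\ge N/2$ rounds were kept, then $\|\bar{\mathbf d}_i\|\le L_i/J\le1/2$. Finally, $\bar{\mathbf c}+\mathbf s_i+\bar{\mathbf d}_i$ is the average of the points accepted in the kept audits of example $i$. □

Controlling the second moment of $h_i$ permits the large rate $\lambda=(\ln m)/(2H)$. This rate cancels the $\ln n$ that usually accompanies exponential weights.

### 3.3 Cancelling the Residuals

One successful trial brings us within $1/2$ of every convex hull. To get closer, we shift the queries of each example so that the next trial cancels the residual left by the previous one.

**Algorithm 3** Audited Perceptron, with integer parameters $K\ge1$ and $N_0\ge4$.

1. Set $\mathbf w=\mathbf 0$ and $\bar{\mathbf d}_i^{(0)}=\mathbf 0$ for all $i$.
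2. For stages $k=1,\dots,K$, set $\mathbf s_i=-2\bar{\mathbf d}_i^{(k-1)}$ and run trials until one succeeds, doubling $N$ after each failure. Start from $N=N_0$ in stage 1 and from $N=4$ in later stages. Call the result $\bar{\mathbf c}^{(k)},\bar{\mathbf d}_i^{(k)}$.
3. Return $\bar{\mathbf w}=(1-2^{-K})^{-1}\sum_{k=1}^K2^{-k}\bar{\mathbf c}^{(k)}$.

**Theorem 2** (convergence with any guide). *Algorithm 3 halts with probability one, and its output lies within distance $2^{-K}$ of $\operatorname{conv}A_i$ for every $i$. In expectation it makes at most $12U^2$ updates and*
$$O\big(n\,[(KU)^{2/3}+K+N_0]+U^2+N_0^3\big)$$
*calls to the guide.*

*Proof.* By Lemma 3 all shifts have norm at most 1. By Lemma 2, almost surely only finitely many trials fail, so the algorithm halts.

Put $\mathbf b_i^{(k)}=\bar{\mathbf c}^{(k)}-2\bar{\mathbf d}_i^{(k-1)}+\bar{\mathbf d}_i^{(k)}$. This point lies in $\operatorname{conv}A_i$ by Lemma 3. The residuals telescope:
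$$\sum_{k=1}^K2^{-k}\mathbf b_i^{(k)}=(1-2^{-K})\,\bar{\mathbf w}+2^{-K}\bar{\mathbf d}_i^{(K)}. \tag{2}$$
Dividing by $1-2^{-K}\ge1/2$ turns the left side into a point of $\operatorname{conv}A_i$ and proves the distance bound.

A repair calls the guide once per update and once more at the end. Lemma 2 bounds the updates, so it remains to count repairs. A trial of size $N$ makes $N(m+n)\le2nN+N^3$ of them.

Let $F_k$ be the size of the last failed trial of stage $k$, or zero if there is none. Sizes grow geometrically within a stage, and the final size is either the starting size or $2F_k$. The number of repairs is therefore
$$O\Big(n\big[N_0+K+\textstyle\sum_kF_k\big]+N_0^3+\sum_kF_k^3\Big).$$
Lemma 2 gives $\mathbb E\sum_kF_k^3\le2^{12}U^2$. By the inequalities of Hölder and Jensen,
$$\mathbb E\sum_kF_k\le K^{2/3}\Big(\mathbb E\sum_kF_k^3\Big)^{1/3}\le16(KU)^{2/3}.\qquad\square$$

## 4 Convergence with Complete Finders

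The weights accepted by a complete finder form a convex set, so Theorem 2 brings us close to that set for every example. It remains to get inside it.

### 4.1 Search with a Threshold

**Theorem 3.** *Given $R$ and a complete finder with any fixed threshold $\theta>0$, a randomized learner finds a weight vector that separates $C$ with margin at least $\delta/12$. It makes $O(B^2)$ updates and $O(nB^{2/3}+B^2)$ searches in expectation.*

*Proof.* On $(i,\mathbf a)$, call the finder at $(\theta/R)\mathbf a$. Accept if it accepts, and otherwise return $\mathbf v=\Delta\Phi/R$. In the latter case $\mathbf a\cdot\mathbf v\le1$ and $3B\mathbf u\cdot\mathbf v\ge3$. So this is a guide for $\mathbf u^*=3B\mathbf u$.

Run Algorithm 3 with $K=1$ and $N_0=4$. Theorem 2 gives the stated costs. By completeness, every $\mathbf a\in\operatorname{conv}A_i$ has $\mathbf a\cdot\Delta\Phi>R$ on all of $C_i$. Hence $\bar{\mathbf w}\cdot\Delta\Phi>R/2$ on all of $C$. As $\bar{\mathbf w}$ is an average of checkpoints, Lemma 2 gives $\|\bar{\mathbf w}\|\le6B$. Its margin is thus at least $R/(12B)=\delta/12$. □

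### 4.2 Search for Ordinary Violations

At $\theta=0$, acceptance certifies no margin at all. We create a very small margin by perturbing the queries, and use further stages to push the residual below it. The result is our strengthening of the main theorem of Huang et al., under the same separability condition and with the same search routine.

**Theorem 4** (convergence with ordinary violations). *Let $\ell=\ln\ln(20M)$. Given $M$ and a complete finder with $\theta=0$, a randomized learner finds a weight vector with no violation in $C$. In expectation it makes $O(B^2)$ updates and*
$$O\big(n\,[(B\ell)^{2/3}+\ell+\log n]+B^2\big)$$
*searches. It needs neither $R$ nor $\delta$, and any upper bound on $M$ may be used in place of $M$.*

*Proof.* Let $V_i$ be the set of unit vectors $\Delta\Phi/\|\Delta\Phi\|$ of the triples in $C_i$. Put
$$\mu_i(\mathbf a)=\min_{\mathbf v\in V_i}\mathbf a\cdot\mathbf v,\qquad\sigma=(2\ln(20M))^{-1/2}.$$

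*The guide.* On $(i,\mathbf a)$, call the finder at $\mathbf a$ and at 106 points $\mathbf a+\sigma\mathbf g$, with independent standard Gaussian vectors $\mathbf g$. If some call returns a triple whose unit vector $\mathbf v$ satisfies $\mathbf a\cdot\mathbf v\le1$, return the first such $\mathbf v$. Otherwise accept. Since $\mathbf u\cdot\mathbf v\ge1/B$ on $V_i$, this is a guide for $3B\mathbf u$. The unperturbed call ensures that $\mu_i>0$ on $A_i$, and hence on $\operatorname{conv}A_i$.

Suppose that $\mu_i(\mathbf a)\le\sigma$, with the minimum attained at $\mathbf v_0$. With probability greater than $0.15$ we have $\mathbf g\cdot\mathbf v_0\le-1$. Completeness then forces the finder to return some $\mathbf v$, which satisfies $\mathbf a\cdot\mathbf v\le-\sigma\mathbf g\cdot\mathbf v$. The probability that $-\sigma\mathbf g\cdot\mathbf v>1$ for some $\mathbf v\in V_i$ is at most $Me^{-1/(2\sigma^2)}=0.05$. Each perturbed call thus prevents acceptance with probability at least $0.1$, and
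$$\mu_i(\mathbf a)\le\sigma\ \Longrightarrow\ \Pr[\text{the guide accepts }(i,\mathbf a)]\le0.9^{106}<2^{-16}. \tag{3}$$

Run Algorithm 3 with $K=\lceil\log_2(8/\sigma)\rceil=O(\ell)$ and $N_0=\max(4,\lceil\log_24n\rceil)$. Since $N_0^3=O(n)$, Theorem 2 gives the stated costs for one run. We show that the run succeeds with probability at least $1/2$.

*Stage 1 creates a margin.* In stage 1 all shifts are zero. Call a round a *slip* for $i$ if its audit gives $h_i=0$ although $\mu_i(\mathbf c)\le\sigma$. By (3), a round is a slip with probability at most $2^{-16}$, given the past. A union bound over sets of rounds shows that a trial of size $N$ has $N/8$ or more slips for $i$ with probability at most $2^N2^{-16N/8}=2^{-N}$. Summing over $i$ and over $N=N_0,2N_0,\dots$ gives at most $2n2^{-N_0}\le1/2$. Assume from now on that none of these events occurs.

Let the successful trial of stage 1 have size $N$ and $J\ge N/2$ kept rounds, and fix $i$. A nonzero $h_i$ is at least 1, so by Lemma 3 at most $N/4$ kept rounds have $h_i\ne0$. Fewer than $N/8$ are slips. In at least $J-3N/8\ge J/4$ kept rounds, therefore, the accepted point has $\mu_i>\sigma$. In the others it has $\mu_i>0$. Averaging gives $\mu_i(\mathbf b_i^{(1)})\ge\sigma/4$.

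*The residual is smaller than the margin.* By (2), for every $i$ and every $\mathbf v\in V_i$,
$$(1-2^{-K})\,\bar{\mathbf w}\cdot\mathbf v\ \ge\ \frac12\cdot\frac\sigma4-2^{-K-1}\ \ge\ \frac\sigma{16}>0 .$$
So $\bar{\mathbf w}$ has no violation.

Finally, test the output with $n$ searches and restart independently if a violation is found. The answer is then always correct, and the expected cost is at most twice that of one run and its test. □

For sequences of length $L$ over $\alpha$ actions, $\ell=O(\log(L\log\alpha))$, so the dependence on sentence length is logarithmic. For very small $B$ the terms $\ell+\log n$ may exceed $B^2$. Interleaving our learner with the cyclic perceptron achieves the better of the two search bounds.

### 4.3 Minimizing a Maximum of Convex Functions

Theorem 2 also improves the known bound when exact values are available.

**Corollary 1.** *Let $f_1,\dots,f_n$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $F=\max_if_i$ have a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|\le1$. For $0<\varepsilon<1$, an $\varepsilon$-minimizer of $F$ can be found with probability at least $3/4$ using $O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ value and subgradient queries to individual $f_i$.*

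*Proof.* Fix a level $\xi$ and a tolerance $\eta\le1$. On $(i,\mathbf a)$, accept if $f_i(\eta\mathbf a)\le\xi+2\eta$, and otherwise return minus a subgradient of $f_i$ at $\eta\mathbf a$. If $F(\mathbf x^*)\le\xi$, convexity makes this a guide for $\mathbf x^*/\eta$. Theorem 2 with $K=1$ and $N_0=4$ then gives $F(\eta\bar{\mathbf w})\le\xi+3\eta$.

Stop the run at twice the expected-cost bound for $U=1/\eta$, and evaluate $F$ at the output, if any. This test costs $O(n\eta^{-2/3}+\eta^{-2})$ queries. If $F(\mathbf x^*)\le\xi$, it finds a point of value at most $\xi+3\eta$ with probability at least $1/2$.

Maintain an interval $[a,a+5\eta]$ for the optimum, together with a point of value at most $a+5\eta$. Start from $[F(\mathbf 0)-1,F(\mathbf 0)]$ and test the level $\xi=a+\eta$. Lower the upper end to $a+4\eta$ if a point is found, and otherwise raise the lower end to $a+\eta$. Either way the length shrinks by the factor $4/5$. Stop when it is at most $\varepsilon$.

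In the $j$th step from the end, allow $j+2$ attempts at the test. The total failure probability is at most $\sum_{j\ge1}2^{-j-2}=1/4$. In that step $\eta\ge(\varepsilon/5)(5/4)^{j-1}$, so the costs sum to $O(n\varepsilon^{-2/3}+\varepsilon^{-2})$. □

The bound of Asi et al. (2021, Theorem 4) for this problem is
$$O\Big(\big[n(\varepsilon^{-1}\log n)^{2/3}+\varepsilon^{-2}\big]\log^2(1/\varepsilon)\Big).$$
Corollary 1 matches the lower bound $\Omega(n\varepsilon^{-2/3}+\varepsilon^{-2})$ of Carmon et al. (2021) up to a constant.

## 5 Beam Search and Voting

Beam search with early update is a finder with $\theta=0$ that accepts exactly when it outputs the correct label. The weights it accepts need not form a convex set, so averaging can fail. The audits remain useful, however, if we vote on the decoded outputs.

**Theorem 5** (convergence with any finder). *Given any finder with $\theta=0$ and an integer $r\ge1$, a randomized learner finds $2r-1$ weight vectors such that every example accepts at least $r$ of them. It makes at most $B^2$ updates, and at most $4rn+11\,n^{1/r}B^2$ searches in expectation.*

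*Proof.* Let $\gamma=e\,n^{1/r}$, and let $L_i$ count the vectors kept so far that example $i$ rejects. Start from $\mathbf w=\mathbf 0$ and repeat the following round until $2r-1$ vectors have been kept.

1. Set $p_i\propto\gamma^{L_i}$. For $n$ steps, draw $i\sim p$, search once, and update $\mathbf w$ if a violation is returned.
2. Let $\mathbf c$ be the weights just before a uniformly random one of these steps. Search all examples at $\mathbf c$, and let $Y$ be the $p$-mass of those that reject.
3. Keep $\mathbf c$ if $Y\le1/(2\gamma)$.

A kept vector multiplies $\sum_i\gamma^{L_i}$ by $1+(\gamma-1)Y<e^{1/2}$. At the end $\gamma^{L_i}<ne^r=\gamma^r$, so $L_i\le r-1$ for every $i$.

Theorem 1 bounds the number of updates by $B^2$. Given the history before a round, the expectation of $nY$ equals the expected number of updates in that round. Hence $\mathbb E\sum Y\le B^2/n$, and the expected number of discarded rounds is at most $2\gamma B^2/n$. Each round costs $2n$ searches, for an expected total of at most $2n(2r-1)+4\gamma B^2$. □

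Thus, under the beam separability assumed by Huang et al., a majority of three beam decoders fits the training data after $O(n+\sqrt n\,B^2)$ searches.

## 6 Lower Bounds

A **black-box learner** is a randomized algorithm that sees the data only through searches. It may query any weights, and it receives each returned triple with its difference vector. All the learners above are of this kind.

**Theorem 6.** *Let $n\ge1$ and $B\ge18$. Consider black-box learners that succeed with probability at least $3/4$ on all scenarios with $n$ examples and $R/\delta\le B$, in every dimension. In the worst case:*

1. *For any fixed $\theta\ge0$, finding a vector with no violation takes $\Omega(nB^{2/3}+B^2)$ calls to a complete finder.*
2. *For beam search of width 2 with early update, finding one vector that decodes all examples correctly takes $\Omega(nB^2)$ searches.*
3. *For the same search, finding $2r-1$ vectors as in Theorem 5 takes $\Omega\big((n/\log B)^{1/r}B^2\big)$ searches.*

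*In parts 2 and 3, $C$ contains all wrong prefixes. The implied constants are absolute.*

By Markov's inequality, the same bounds hold for the expected cost of learners that are always correct.

*Proof.* We hide a chain of constraints that must be discovered one at a time.

**Vectors.** Write $\mathbf w=(w_0,\mathbf w')\in\mathbb R\times\mathbb R^d$ and $\mathbf f=(1,\mathbf 0)$. Let $\mathbf e_1,\dots,\mathbf e_T$ be uniformly random orthonormal vectors in $\mathbb R^d$. We use two families of **links** $\mathbf k_j$, each with a scale $\beta$ and a separator $\tilde{\mathbf u}$.

| Family | $\beta$ | Links | $\tilde{\mathbf u}$ |
|---|---|---|---|
| I | $T^{-3/2}$ | $\mathbf k_1=\mathbf e_1-T\beta\mathbf f$, and $\mathbf k_j=\mathbf e_j-\mathbf e_{j-1}+\beta\mathbf f$ for $j\ge2$ | $\mathbf f+(T+1)\beta\sum_j\mathbf e_j$ |
| II | $T^{-1/2}$ | $\mathbf k_j=\mathbf e_j-\beta\mathbf f$ | $\mathbf f+2\beta\sum_j\mathbf e_j$ |

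Fix a finite symmetric set $Z$ of unit vectors with $\max_{\zeta\in Z}\zeta\cdot\mathbf w'\ge\|\mathbf w'\|/2$ for all $\mathbf w'$. The **guards** are the vectors $\frac\beta2\mathbf f+\frac\beta8\zeta$ with $\zeta\in Z$. We say that $\mathbf w$ *passes* the guards if its inner product with each of them exceeds $\theta$. In that case
$$\beta w_0/2>\theta,\qquad\|\mathbf w'\|<8w_0. \tag{4}$$

In both families $\|\tilde{\mathbf u}\|\le\sqrt5$. Every link and guard has norm at most 2 and inner product at least $\beta/4$ with $\tilde{\mathbf u}$. Any scenario whose difference vectors have these two properties satisfies $R/\delta\le18/\beta$. We therefore take $T=\lfloor(B/18)^{2/3}\rfloor$ in family I and $T=\lfloor(B/18)^2\rfloor$ in family II.

Link $j$ is owned by a random set $E_j$ of examples. These sets are independent of each other and of the vectors, and $\Pr[i\in E_j]\le\rho$ for all $i,j$. We specify them at the end.

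**Complete finders.** Give the correct label the feature vector zero. Give example $i$ one wrong label for each guard and each link it owns, with that guard or link as difference vector. The finder returns the first one with $\mathbf w\cdot\Delta\Phi\le\theta$, trying the guards first and then the links in order.

**Beam search.** Here we use family II and $\theta=0$. Labels have length $T+2$. Position 1 offers the correct action and two actions for each guard. Positions $2,\dots,T+1$ offer actions 0 and 1, of which 0 is correct. The last position offers a single action. Ties are broken against the correct prefix, then in favor of action 1, and otherwise in a fixed order.

Correct prefixes have feature vector zero. Call a prefix that begins with a guard action a *scout*. In example $i$, wrong prefixes have the following difference vectors:

- a scout of length 1 has its guard;
- a scout of length $j+1\le T+1$ whose first 1 is its last action has $\mathbf f+\mathbf k_j/10$;
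- a full-length scout whose first 1 is at position $j+1$ has $\mathbf k_j$, provided $i\in E_j$;
- every other scout has $\mathbf f$;
- every wrong prefix that is not a scout has $2\mathbf f$.

All these vectors have the two properties above.

If $\mathbf w$ fails a guard, the two copies of that guard push the correct prefix off the beam at once, and the answer depends only on $\mathbf w$. Otherwise (4) gives $|\mathbf w\cdot\mathbf k_j|<9w_0$. Up to position $T+1$, the best available scout then scores below the correct prefix and above every wrong non-scout. So the beam holds the correct prefix and one scout. That scout takes its first 1 at position $j+1$ for the least $j$ with $\mathbf w\cdot\mathbf k_j\le0$, if there is one. The search returns a triple with difference vector $\mathbf k_j$ if such a $j$ exists and $i\in E_j$, and accepts otherwise.

**Links are discovered in order.** Call $\mathbf w$ *$j$-blind* if $|\mathbf e_l\cdot\mathbf w'|\le\frac\beta{32}\|\mathbf w'\|$ for all $l>j$. If such a vector passes the guards, (4) gives $|\mathbf e_l\cdot\mathbf w'|\le\beta w_0/4$ for $l>j$. For $j<T$, it follows that:

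- in family I, $\mathbf w\cdot\mathbf k_l\ge\beta w_0/2>\theta$ for all $l\ge j+2$;
- in family II, $\mathbf w\cdot\mathbf k_{j+1}<0$.

We use the complete finder with family II only when every $E_l$ contains all examples. In each of our instances, therefore, the answer to a $j$-blind query $(i,\mathbf w)$ is determined by the query, the pairs $(\mathbf e_l,E_l)$ with $l\le j$, whether $i\in E_{j+1}$, and, only if it is, the vector $\mathbf e_{j+1}$.

Consider an ideal game with a counter $j$, initially 0. Each query is answered by the rule for $j$-blind queries. Whenever the queried example lies in $E_{j+1}$, we reveal $(\mathbf e_{j+1},E_{j+1})$ and increment the counter. Suppose the learner makes at most $Q\le T/(8\rho)$ queries.

Given the history of this game, each unrevealed $\mathbf e_l$ is uniform on the unit sphere orthogonal to the revealed vectors. Thus $\mathbb E(\mathbf e_l\cdot\mathbf w')^2\le\|\mathbf w'\|^2/(d-T)$. By Markov's inequality and a union bound, for large $d$ all queries and outputs are blind for the current counter with probability at least $0.99$. On this event the real and ideal runs coincide.

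Until the learner hits $E_{j+1}$, its queries follow a sequence that does not depend on $E_{j+1}$. The conditional probability of a hit within $t$ queries is therefore at most $t\rho$. Call an increment *quick* if it takes fewer than $1/(2\rho)$ queries. The expected number of quick increments is at most $T/2$. Reaching $T$ within $Q$ queries requires at least $3T/4$ quick increments, which has probability at most $2/3$.

Hence, with probability at least $0.32$, every vector output in the real run is $(T-1)$-blind.

**Blind outputs fail.** In family I the links sum to $\mathbf e_T-\beta\mathbf f$, and in family II this vector is the last link. So a $(T-1)$-blind vector has nonpositive inner product with some guard or link, by (4) with $\theta=0$.

For part 1, use family I with each $E_j$ a uniformly random singleton. Then $\rho=1/n$, and the bound is $\Omega(nB^{2/3})$. Family II with every example owning every link has $\rho=1$ and gives $\Omega(B^2)$. The larger of the two bounds proves the claim.

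For part 2, use the beam instance with random singletons. A blind output is rejected by all examples if it fails a guard, and otherwise by the owner of its first violated link. The bound is $\Omega(nB^2)$.

For part 3, put each example in each $E_j$ independently with probability
$$\rho=\min\big\{1,\ (\ln(50T^r)/n)^{1/r}\big\}.$$
With probability at least $0.98$, any $r$ of these sets, with repetitions allowed, share an example. This is trivial if $\rho=1$, and otherwise the failure probability is at most $T^re^{-n\rho^r}=0.02$. Each blind output is rejected by all of some $E_j$. So with probability at least $0.30$, one example rejects $r$ of the outputs and the learner fails. Since $r^{1/r}\le2$, we have $T/(8\rho)=\Omega((n/\log B)^{1/r}B^2)$. □

Theorem 3 is thus optimal up to a constant. In part 1 we may take $d$ polynomial in $n$ and $B$, and $|Z|=e^{O(d)}$, so that $\ell=O(\log nB)$. Theorem 4 is therefore optimal up to logarithmic factors.

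## 7 Related Work and Discussions

Early update is due to Collins and Roark (2004), and the framework used here to Huang et al. (2012). Daumé and Marcu (2005) and Xu et al. (2009) prove related mistake bounds for learning in search, the latter with a trade-off between beam width and margin. These analyses count updates, whereas ours also counts the searches that find nothing.

The closest rates are those of Carmon et al. (2021) and Asi et al. (2021). They established the exponent $2/3$ by accelerating a softmax objective, which requires the values of the individual losses. Karmarkar et al. (2026) reach the same exponent deterministically for explicit matrices, using matrix-vector products; Kornowski and Shamir (2025) give lower bounds in that model. To our knowledge, Theorems 3 and 4 are the first to attain this rate from arbitrary violations, and Corollary 1 is the first to attain it for the maximal loss without logarithmic factors.

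Several of our ingredients are classical. Reweighting violated constraints goes back to Clarkson (1995), and the weight factor $n^{1/r}$ is used by Assadi et al. (2019). Shalev-Shwartz and Wexler (2016) combine adaptive sampling of examples with a mistake-bounded learner and a vote of logarithmic size. Theorem 5 adapts these ideas, and for $r\approx\log n$ it gives essentially their guarantee. What we add there is the trade-off for small votes, together with its lower bound.

The random checkpoint is the online-to-batch conversion of Helmbold and Warmuth (1995), which also underlies the voted perceptron (Freund and Schapire, 1999). The half step is Krasnosel'skii–Mann averaging, the stages are a form of iterative refinement, and the Gaussian test is a form of randomized smoothing. The randomly rotated chain spread over examples follows Carmon et al. (2021). We add the guards, the ownership sets for votes, and the realization by beam search.

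Our results concern separable data and worst-case search counts. We have not optimized constants or run experiments, and the constant in the update bounds of Section 4 is larger than that of Theorem 1. The lower bounds use high dimension and, for beam search, non-local features. They do not cover learners that inspect features outside the search. We leave open whether the logarithmic terms in Theorem 4 are needed, and what deterministic learners can achieve.

## 8 Conclusions

Under the hypothesis of the violation-fixing convergence theorem, the number of searches can be reduced from $nB^2$ to $nB^{2/3}+B^2$ up to logarithmic terms, while the expected number of updates stays $O(B^2)$. With a fixed positive threshold, the logarithmic terms disappear and the bound is optimal. For beam search used as a black box, a single weight vector requires $\Omega(nB^2)$ searches, but a vote of $2r-1$ vectors can be learned with $O(rn+n^{1/r}B^2)$.
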